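# A Short Proof of the Histogram Theorem for Maximum Entropy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coding detector declares test data out-of-distribution (OOD) when a universal coder describes it in sufficiently fewer bits than the default distribution does. Abolfazli et al. showed that such a detector can use histograms of all resolutions at once, keep the false alarm probability small, and still flag repeated samples with certainty. We give a short proof using the sequential coder that adds $1/m$ to each of the $m$ bin counts. One product formula gives both detection statements, and one inequality gives both false alarm statements. We also show that the detection radius formula in the same paper is incorrect, and we prove the correct one directly.

## I. Introduction

Let $P$ be a known default distribution and $x^M=(x_1,\ldots,x_M)$ a batch of IID test data. The task is to decide whether the batch came from $P$. Maximum entropy coding [1] attaches a universal coder to each statistic in a list. It then either *selects* the shortest description or *weights* all of them, and compares the result with $-\log P(x^M)$.

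The analysis in [1] leads up to its Theorem 6, which we take as the main theorem. There $P$ is uniform on $[0,1]$ and the statistics are the histograms with $m=1,2,\ldots$ bins. The theorem asserts that some universal coder has three properties:

- Both detectors have arbitrarily small false alarm probability when the threshold $\tau$ and/or the sample size $M$ is large.
- The selection detector flags every batch in which one value occurs three times or two values each occur twice.
- The weighted detector flags every batch in which some value occurs twice.

The only earlier proof we know is the one in [1]. It builds a three-stage enumerative coder, estimates its length through binomial coefficients, and refers to [2] for its redundancy. It then bounds false alarms by an occupancy count for one detector and by a separate argument for the other.

Section II removes these steps by changing the coder. The proof uses only Stirling's formula and elementary probability. Section III treats the detection radius results [1, Theorems 3 and 4] and is independent of Section II-B.

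### A. Related Work

Ryabko and Astola [3] bounded the false alarm probability of compression tests by Kraft's inequality, including tests that use a weighted sequence of partitions. Our bound for large $\tau$ is their idea. They also proved consistency, and Ryabko [4] used mixtures over quantizations for density estimation. Universality alone does not give detection of repeated samples, as Section II-B shows.

Our coder is Perks' rule [5], and estimating its redundancy by Stirling's formula is standard [6], [7]. Bayesian evidence is known to be sensitive to ties, both for Dirichlet process alternatives [8] and for infinite trees [9]. The contribution here is the observation that Perks' rule reduces the histogram theorem to a few lines.

The corrected radius in Section III is a form of the classical limit theory of Wilks [10] and Wald [11]. The link between likelihood ratio and relative entropy used there is also classical [12].

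## II. Methodology

Throughout this section $P$ is uniform on $[0,1]$ and $\log$ has base 2, so the default codelength is zero. A sample outside $[0,1]$ is OOD outright, and we assume $x^M\in[0,1]^M$.

### A. Coding

Split $[0,1]$ into $m$ equal bins and let $q_i$ be the bin containing $x_i$. A coder for $q^M$ is a probability distribution $Q_m$ on $\{1,\ldots,m\}^M$. The resulting codelength of $x^M$ is $-\log f_m(x^M)$, where

$$f_m(x^M)=m^MQ_m(q^M).$$

Each $q^M$ has probability $m^{-M}$ under $P$, so

$$E_P[f_m]=1. \tag{1}$$

Naming $m$ costs $\log^*m=\log m+\log\log m+\cdots$ bits, where only positive terms are kept. An additive normalizing constant would only shift the threshold. Put $w_m=2^{-\log^*m}$. The two detectors [1, Eqs. (6), (7)] declare OOD when

$$\sup_{m\ge1}w_mf_m>2^\tau\quad\text{(selection)},\qquad\qquad\sum_{m\ge1}w_mf_m>2^\tau\quad\text{(weighting)}.$$

Note that $w_1f_1=1$. We need two facts about the weights:

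$$W:=\sum_{m\ge2}w_m<\infty,\qquad w_m\ge m^{-3/2}\ \text{ for all large }m. \tag{2}$$

The first is Kraft's inequality for the universal code of the integers, with $W\approx1.87$ [13]. The second holds because $\log^*m=\log m+O(\log\log m)$.

### B. Histogram

Let $n_i$ be the number of samples before $x_i$ that lie in bin $q_i$. We encode sequentially with

$$Q_m(q_i\mid q^{i-1})=\frac{n_i+1/m}{i}. \tag{3}$$

The $m$ possible numerators sum to $(i-1)+1$, so this is a probability distribution. Multiplying over $i$ gives

$$f_m(x^M)=\frac1{M!}\prod_{i=1}^M(1+mn_i). \tag{4}$$

Thus a sample that lands in an occupied bin contributes a factor of at least $m$. The choice of $1/m$ matters. The more familiar add-$\frac12$ coder [6] has $f_m\le\prod_i(1+2n_i)$, which is bounded in $m$, so at large thresholds it misses all repetitions.

We first check that (3) is universal. Let $N_j$ be the number of samples in bin $j$, let $\hat p_j=N_j/M$, and let $H$ denote entropy.

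**Lemma 1.** *For each $m\ge2$ there is a constant $C_m$ such that, for all $M$ and all $q^M$,*

$$\tfrac12\log M-C_m\ \le\ -\log Q_m(q^M)-MH(\hat p)\ \le\ \tfrac{m-1}2\log M+C_m .$$

*Proof.* Write $\asymp$ when the ratio of the two sides lies between positive constants depending only on $m$. For $a\in\{1/m,1\}$, Stirling's formula gives $\Gamma(n+a)\asymp(n/e)^n(n+1)^{a-1/2}$ for all integers $n\ge0$, with $0^0=1$. Grouping the factors (3) by bin,

$$Q_m(q^M)=\frac1{M!}\prod_{j=1}^m\frac{\Gamma(N_j+1/m)}{\Gamma(1/m)}\asymp\frac{2^{-MH(\hat p)}}{\sqrt{M+1}}\prod_{j=1}^m(N_j+1)^{1/m-1/2}.$$

The last product lies between $(M+1)^{1-m/2}$ and $1$. ∎

The upper bound is the minimax redundancy $\frac{m-1}2\log M+O(1)$ of an $m$-letter IID source [6]. The coder is therefore universal with the optimal rate.

Let $r$ be the number of samples that equal an earlier sample. The conditions "three non-unique samples" and "two non-unique samples" of [1] are $r\ge2$ and $r\ge1$, respectively.

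**Theorem 2** (the histogram theorem). *With the coder (3) and an unbounded number of bins:*

1. *If $r\ge2$, the selection detector declares OOD for every $\tau$.*
2. *If $r\ge1$, the weighted detector declares OOD for every $\tau$.*
3. *For both detectors and every $\tau>0$, the false alarm probability satisfies $P_{FA}\le W/(2^\tau-1)$ for all $M$, and $P_{FA}\to0$ as $M\to\infty$ with $\tau$ fixed.*

*Proof.* Equal samples share a bin for every $m$, so (4) gives $f_m\ge m^r/M!$. By (2), for all large $m$,

$$w_mf_m\ge m^{r-3/2}/M!.$$

The right side is unbounded if $r\ge2$ and has a divergent sum if $r\ge1$. This proves 1) and 2).

For 3), put $\varepsilon=2^\tau-1$. An alarm from either detector implies $\sum_{m\ge2}w_mf_m>\varepsilon$, and hence $\sum_{m\ge2}\min\{1,w_mf_m/\varepsilon\}\ge1$. Taking expectations,

$$P_{FA}\le\sum_{m\ge2}E_P\big[\min\{1,\,w_mf_m/\varepsilon\}\big]. \tag{5}$$

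By (1) the $m$-th term is at most $w_m/\varepsilon$, which gives $P_{FA}\le W/\varepsilon$.

By dominated convergence in (5), it remains to show that $f_m\to0$ in probability for each fixed $m\ge2$. Let $u$ be the uniform distribution on the bins, so that $D(\hat p\|u)=\log m-H(\hat p)$. Lemma 1 gives

$$f_m\le2^{C_m}M^{-1/2}\,2^{MD(\hat p\|u)}.$$

From $\ln y\le y-1$ we get

$$0\le(\ln2)\,MD(\hat p\|u)\le Mm\sum_{j=1}^m(\hat p_j-1/m)^2,$$

and the right side has mean $m-1$ under $P$. So $MD(\hat p\|u)$ is bounded in probability, and the factor $M^{-1/2}$ sends $f_m$ to zero. ∎

The restriction $\tau>0$ is necessary, since the weighted sum always exceeds $w_1f_1=1$.

Formula (4) also shows that weighting is strictly stronger than selection for this coder. If $r=1$, then $f_m=(1+m)/M!$ for all large $m$. Since $w_m\le1/m$, the supremum is finite while the sum is infinite.

The consistency statement [1, Theorem 5] follows as well. Any distribution on $[0,1]$ other than $P$ has nonuniform bin probabilities for some $m$, because the intervals $[0,j/m)$ determine a distribution. For that $m$, $D(\hat p\|u)$ has a positive limit almost surely, so $f_m\to\infty$ by the upper bound in Lemma 1. Both detectors therefore have detection probability $P_D\to1$.

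## III. Detection Radius

In this section relative entropy is in nats. Consider the maximum entropy family of a statistic $\mathbf T$ with values in $\mathbb R^k$. We make the regularity assumptions implicit in [1]: the default $P_0$ has an interior natural parameter, and $\mathbf T$ has nonsingular covariance under $P_0$. After an affine change of $\mathbf T$ and a corresponding change of parameter,

$$E_0[\mathbf T]=0,\qquad\operatorname{Cov}_0(\mathbf T)=\mathbf I,\qquad\frac{dP^{\lambda}}{dP_0}=e^{\lambda^T\mathbf T-A(\lambda)}.$$

Let $\hat t=\frac1M\sum_i\mathbf T(x_i)$ and $\varphi(t)=\sup_\lambda\{\lambda^Tt-A(\lambda)\}$. The test analyzed in [1] compares the likelihood ratio statistic $R_M=2M\varphi(\hat t)$ with a threshold.

Write $P_t$ for the member of the family with $E[\mathbf T]=t$. For $0<\alpha<\beta<1$, let $\mathcal S_{\alpha,\beta}(M)$ be the set of $P_t$ for which some threshold gives $P_{FA}\le\alpha$ and $P_D\ge\beta$. The radius is

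$$\Delta_M=\inf_{P_t\in\mathcal S_{\alpha,\beta}(M)}D(P_t\|P_0).$$

Theorem 3 of [1] states that a fixed multiple of $M\Delta_M$ tends to $F^{-1}_{\chi^2_k}(\beta)-F^{-1}_{\chi^2_k}(\alpha)$. **This is false.** For any test with $P_{FA}\le\alpha$ and $P_D\ge\beta$, the data processing inequality gives

$$MD(P_t\|P_0)\ge P_D\ln\frac{P_D}{P_{FA}}+(1-P_D)\ln\frac{1-P_D}{1-P_{FA}}\ge\beta\ln\frac1\alpha-\ln2 .$$

This is unbounded as $\alpha\to0$, whereas the stated limit stays below $F^{-1}_{\chi^2_k}(\beta)$.

The correct limit follows because the test statistic and the radius are values of the same function $\varphi$. Let $Z\sim N(0,\mathbf I)$.

**Lemma 3.**

1. *$D(P_t\|P_0)=\varphi(t)$.*
2. *$P_t$ exists for all $t$ near $0$, and $\varphi(t)=\frac12\|t\|^2+O(\|t\|^3)$. Moreover, $\varphi(t_M)\to0$ implies $t_M\to0$.*
3. *If $t_M\to0$, then $\sqrt M(\hat t-t_M)\xrightarrow{D}Z$ under $P_{t_M}$.*

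*Proof.* 1) If $P_t=P^\lambda$, then for every parameter $\mu$,

$$0\le D(P^\lambda\|P^\mu)=\big(\lambda^Tt-A(\lambda)\big)-\big(\mu^Tt-A(\mu)\big).$$

So $\lambda$ attains the supremum defining $\varphi(t)$. Now take $\mu=0$.

2) Near $0$, $A$ is smooth, $A(\lambda)=\frac12\|\lambda\|^2+O(\|\lambda\|^3)$, and the mean of $\mathbf T$ under $P^\lambda$ is $\nabla A(\lambda)$. By the inverse function theorem, each small $t$ equals $\nabla A(\lambda)$ with $\lambda=t+O(\|t\|^2)$. Substituting in $\lambda^Tt-A(\lambda)$ gives the expansion. Since $\varphi$ is convex with minimum at $0$, it is nondecreasing along rays. It is therefore bounded away from zero outside any ball around $0$.

3) Let $\lambda_M\to0$ be the parameter of $P_{t_M}$. By Taylor's theorem, the log moment generating function of $\sqrt M(\hat t-t_M)$ at a fixed $v$ is

$$M\big[A(\lambda_M+v/\sqrt M)-A(\lambda_M)\big]-\sqrt M\,v^T\nabla A(\lambda_M)=\tfrac12v^T\nabla^2A(\xi_M)v$$

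for some $\xi_M\to0$. This tends to $\frac12\|v\|^2$. ∎

Put $c=F^{-1}_{\chi^2_k}(1-\alpha)$ and $g(\rho)=\Pr(\|Z+h\|^2>c)$, where $\|h\|=\rho$. The function $g$ is continuous and increases strictly from $\alpha$ to $1$. To see this, take $h$ along the first axis, condition on the other coordinates, and note that $\Pr(|Z_1+\rho|\le s)$ strictly decreases in $\rho\ge0$ for each $s>0$. Let $\rho_*$ solve $g(\rho_*)=\beta$.

**Theorem 4** (corrected radius). $\displaystyle\lim_{M\to\infty}2M\Delta_M=\rho_*^2$.

*Proof.* If $\sqrt M\,t_M\to h$, Lemma 3 gives

$$2MD(P_{t_M}\|P_0)\to\|h\|^2,\qquad R_M\xrightarrow{D}\|Z+h\|^2\ \text{ under }P_{t_M}. \tag{6}$$

The case $t_M=0$ shows that the smallest threshold with $P_{FA}\le\alpha$ tends to $c$. At that threshold, (6) gives $P_D\to g(\|h\|)$. Taking $t_M=h/\sqrt M$ with any $\|h\|>\rho_*$ yields $\limsup2M\Delta_M\le\rho_*^2$.

Conversely, suppose that along a subsequence there are $P_{t_M}\in\mathcal S_{\alpha,\beta}(M)$ with $2M\varphi(t_M)\le\rho^2<\rho_*^2$. By Lemma 3, $t_M\to0$ and $\sqrt M\,t_M$ is bounded. Along a further subsequence $\sqrt M\,t_M\to h$ with $\|h\|\le\rho$. Then $P_D\to g(\|h\|)<\beta$, a contradiction. ∎

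The argument in [1] takes the parameter shift to be of order $1/M$ rather than $1/\sqrt M$, and so loses the cross term $2h^TZ$ in (6).

Finally, consider nested statistics $\mathbf T_1,\mathbf T_2,\ldots$ of dimensions $d_i\ge1$, each satisfying the assumptions above. Follow [1, Theorem 4] and its proof: charge $\frac{d_i}2\log M$ bits for statistic $i$, ignore the index cost, and use only $i\le K(M)$.

**Corollary 5.** *If $K(M)\to\infty$ slowly enough, then for both detectors the radius within the $i$-th family satisfies $\limsup M\Delta_M/\ln M\le d_i/2$.*

*Proof.* The detectors compare the maximum or the sum of $V_i=M^{-d_i/2}e^{M\varphi_i(\hat t_i)}$ with a fixed $2^\tau$. Under $P_0$, (6) gives $V_i\to0$ in probability for each $i$. A diagonal choice of $K(M)$ then gives $P_{FA}\to0$.

Now fix $a>d_i/2$ and take alternatives in family $i$ with $\|t_M\|^2=2a\ln M/M$. By Lemma 3, $M\varphi_i(t_M)/\ln M\to a$, and $M\varphi_i(\hat t_i)/\ln M\to a$ in probability. Hence $V_i\to\infty$ in probability and $P_D\to1$. Let $a\downarrow d_i/2$. ∎

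This implies the bound displayed in [1, Theorem 4], which is larger by the factor $2\ln2$.

## IV. Conclusion, Limitations, and Future Work

With Perks' coder, the histogram theorem rests on three facts: $f_m\ge m^r/M!$, $E_P[f_m]=1$, and $f_m\to0$ in probability under $P$ for each $m\ge2$. The proof covers both detectors and both limits, and it gives an explicit false alarm bound that is uniform in $M$. The radius formula of [1] cannot be proved as stated, and Theorem 4 replaces it.

Like the original, Theorem 2 concerns exact repetitions and infinitely many resolutions. For data of finite precision the number of bins must be capped. Formula (4) then gives the exact gain from samples that are close but unequal, and could be used to choose the cap.

## References

[1] M. Abolfazli, M. Zaeri Amirani, A. Høst-Madsen, J. Zhang, and A. Bratincsak, "Out-of-distribution detection using maximum entropy coding," arXiv:2404.17023, 2024.

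[2] G. I. Shamir, "On the MDL principle for i.i.d. sources with large alphabets," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] B. Ryabko and J. Astola, "Universal codes as a basis for time series testing," arXiv:cs/0602084, 2006.

[4] B. Ryabko, "Compression-based methods for nonparametric density estimation, on-line prediction, regression and classification for time series," arXiv:cs/0701036, 2007.

[5] W. Perks, "Some observations on inverse probability including a new indifference rule," *J. Inst. Actuaries*, vol. 73, 1947.

[6] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[7] M. Hutter, "Sparse adaptive Dirichlet-multinomial-like processes," arXiv:1305.3671, 2013.

[8] C. Carota and G. Parmigiani, "On Bayes factors for nonparametric alternatives," in *Bayesian Statistics 5*, Oxford University Press, 1996, pp. 507–511.

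[9] M. Hutter, "Exact non-parametric Bayesian inference on infinite trees," arXiv:0903.5342, 2009.

[10] S. S. Wilks, "The large-sample distribution of the likelihood ratio for testing composite hypotheses," *Ann. Math. Statist.*, vol. 9, 1938.

[11] A. Wald, "Tests of statistical hypotheses concerning several parameters when the number of observations is large," *Trans. Amer. Math. Soc.*, vol. 54, 1943.

[12] S. Kullback, *Information Theory and Statistics*. Wiley, 1959.

[13] J. Rissanen, "A universal prior for integers and estimation by minimum description length," *Ann. Statist.*, vol. 11, 1983.
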